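# On the number of rounds of functional average variance estimation for polynomial links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional average variance estimation (FAVE) identifies the EDR space when its interest operator has full rank. Otherwise, one can append the indices already found to the response and start again. For a Gaussian curve and a polynomial link in $K$ indices, this is known to succeed within $K$ rounds. We show that no fixed number of rounds is enough, and that higher conditional moments cannot replace rounds. For all $L\ge1$ and $m\ge2$, some polynomial link needs exactly $L$ rounds, whether moments are used up to order $2$ or up to order $m$. The indices found before the last round may explain an arbitrarily small part of the variance. An explicit model of degree $8$ needing three rounds is presented.

## 1. Introduction

A standard way of relating a real response $Y$ to a random curve $X$ in $\mathcal H=L^2([0,1])$ is the model
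$$
Y=f(\langle\beta_1,X\rangle_{\mathcal H},\dots,\langle\beta_K,X\rangle_{\mathcal H},\varepsilon),\tag{1}
$$
where the target is the effective dimension-reduction (EDR) space spanned by the $\beta_k$. Inverse regression looks for this space in the conditional moments of $X$ given $Y$. In the multivariate case, Li [10] used the first moment, Cook and Weisberg [3] and Li and Wang [9] the second, and Yin and Cook [15] the third. Functional versions are due to Ferré and Yao [6] and Lian and Li [11]. Affossogbe, Nkiet and Ogouyandjou [1] introduced a kernel version of the second-order method, called FAVE. They assume that its interest operator $\Gamma_I$ has rank $K$, and one of their two test models is a polynomial in two indices of a Brownian motion.

If the rank is smaller than $K$, a natural remedy is to apply FAVE again, with the indices already found added to the response. Iterations of this kind have been studied for Gaussian vectors. Chen and Meka [2] proved that, for a polynomial link, each round finds a new direction. They iterate because they could not decide whether their first matrix has full rank (see [2, Section 2.1]). Troiani et al. [14] gave non-polynomial links, such as $z_1^2+z_2^2+\operatorname{sign}(z_1z_2z_3)$, in which an index appears only once others are known. Damian, Lee and Bruna [4] formalized the successive subspaces as the leap decomposition, and Latourelle-Vigeant and Misiakiewicz [8] treated spherically symmetric predictors. These works determine the order of the moments needed at each step, which is at most two for polynomials. On the number of steps for polynomials, the only bound that we know of in the literature is the upper bound $K$.

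We therefore ask: *does a fixed number of rounds of FAVE recover the EDR space for every polynomial link, at least if higher moments are allowed?* We prove that it does not. Smooth links with many vanishing inverse moments are known [5], but polynomials are much more rigid. They have finitely many coefficients, whereas the required cancellations must hold at every value of the response and of the indices already found. Our main tool is a construction that hides an arbitrary nonnegative homogeneous polynomial behind one new layer of indices.

Section 2 computes the interest operator, and Section 3 defines the iteration. The results are stated in Section 4 and illustrated in Section 5. The proofs are in Section 6.

## 2. The interest operator for a Gaussian curve

Let $\Gamma$ be the covariance operator of $X$, and put $Z=(\langle\beta_k,X\rangle_{\mathcal H})_{k\le K}$. We work under the following assumptions:

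$(\mathscr A_1)$: $X$ is centered Gaussian, $\Gamma$ is injective, and $\langle\Gamma\beta_i,\beta_j\rangle_{\mathcal H}=\delta_{ij}$;

$(\mathscr A_2)$: $Y=P(Z)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma\ge0$;

$(\mathscr A_3)$: $P$ is a polynomial, and $\partial_hP\not\equiv0$ for every nonzero $h\in\mathbb R^K$.

The last part of $(\mathscr A_1)$ is a choice of basis, and $(\mathscr A_3)$ says that no index is redundant. The linearity and constant variance conditions of [1] hold. We identify $h\in\mathbb R^K$ with $\sum h_k\beta_k$, so the EDR space is $\mathbb R^K$.

For a $\sigma$-field $\mathcal F\subset\sigma(Z,\varepsilon)$, define
$$
\Gamma_I(\mathcal F)=\Gamma^{-1}\mathbb E\big[(\Gamma-Var(X|\mathcal F))\,\Gamma^{-1}(\Gamma-Var(X|\mathcal F))\big].
$$
The operator of [1] is $\Gamma_I(\sigma(Y))$. Since $X-\sum Z_k\Gamma\beta_k$ is independent of $(Z,\varepsilon)$, we have
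$$
\Gamma_I(\mathcal F)=\sum_{i,j}M_{ij}\langle\Gamma\beta_i,\cdot\rangle_{\mathcal H}\,\beta_j,\qquad M=\mathbb E\big[(I_K-Var(Z|\mathcal F))^2\big].
$$
Now $Mh=0$ if and only if $Var(Z|\mathcal F)h=h$ almost surely. By the law of total variance, this is equivalent to
$$
\mathbb E[h\cdot Z\,|\,\mathcal F]=0\quad\text{and}\quad\mathbb E[(h\cdot Z)Z-h\,|\,\mathcal F]=0.\tag{2}
$$

## 3. Iterated FAVE and its higher-order versions

For a polynomial $g$, put $\partial_h^*g=(h\cdot z)g-\partial_hg$. For $m\ge2$, consider the subspace
$$
\mathcal N_m(\mathcal F)=\{h\in\mathbb R^K:\ \mathbb E[\partial_h^*g(Z)\,|\,\mathcal F]=0\text{ whenever }\deg g<m\}.
$$
If $h$ is a coordinate vector, these $\partial^*_hg$ have the same span as the Hermite products of total degree at most $m$ that involve this coordinate. Thus $h\in\mathcal N_m(\mathcal F)$ means that, in all conditional moments of $X$ up to order $m$, the index $h\cdot Z$ behaves exactly like an irrelevant one. By (2), the range of $\Gamma_I(\mathcal F)$ is $\mathcal N_2(\mathcal F)^\perp$.

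Let $Z_S$ denote the projection of $Z$ onto a subspace $S$. The iteration of order $m$ and its number of rounds are
$$
S_0^{(m)}=\{0\},\qquad S^{(m)}_{i+1}=\mathcal N_m\big(\sigma(Y,Z_{S_i^{(m)}})\big)^\perp,\qquad L_m(P)=\min\{i:S_i^{(m)}=\mathbb R^K\}.
$$
For $m=2$ this is iterated FAVE, and the rank assumption of [1] reads $L_2(P)=1$.

Taking $g=1$ shows that $S_i^{(m)}\subset S_{i+1}^{(m)}$. The space $\mathcal N_m(\mathcal F)$ decreases when $m$ or $\mathcal F$ increases, so slicing or transforming the augmented response cannot speed up the iteration. Since the characteristic function of $\varepsilon$ has no zero, the subspaces do not depend on $\sigma$, and we take $Y=P(Z)$ in all proofs. The argument of Chen and Meka, recalled in Lemma 6.1, gives
$$
L_m(P)\le L_2(P)\le K.\tag{3}
$$

## 4. Study of the number of rounds

A *form* is a homogeneous polynomial. The first result adds one round to any nonnegative form.

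**Theorem 4.1.** *Let $m\ge2$, and let $W$ be a nonnegative form satisfying $(\mathscr A_3)$. There is a nonnegative form $P$ in more variables, satisfying $(\mathscr A_3)$, such that*
$$
L_m(P)=L_m(W)+1.
$$
*If the iterations of orders $2$ and $m$ give the same subspaces for $W$, they also do so for $P$.*

**Remark 1.** No information on the distribution of $W$ is needed. The link $P$ contains a copy of $W$, and all the variables of this copy are invisible in the first round.

Our main result follows from it.

**Theorem 4.2.** *Let $L\ge1$, $m\ge2$ and $\delta>0$. There are an integer $K$ and a form $P$ on $\mathbb R^K$ satisfying $(\mathscr A_3)$ such that, under $(\mathscr A_1)$ and $(\mathscr A_2)$:*

1. *the iterations of orders $2,\dots,m$ give the same subspaces $S_i$, and $L_2(P)=\dots=L_m(P)=L$;*
2. $Var\big(\mathbb E[Y|Z_{S_{L-1}}]\big)\le\delta\,Var\big(\mathbb E[Y|X]\big)$.

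**Remark 2.** Second moments with unlimited rounds always recover the EDR space, by (3). With a bounded number of rounds, no fixed order of moments does. This is a statement about population quantities, so it does not depend on the sample size or the bandwidth. For a polynomial link, each step of the leap decomposition of [4] uses moments of order at most two. Its length is therefore at least $L_2(P)$, and is unbounded over polynomial links.

**Remark 3.** Such links are special. If $h\in\mathcal N_m(\sigma(Y))$, Gaussian integration by parts gives $\mathbb E[g\,\partial_hP]=0$ whenever $\deg g<m$. Hence $L_m(P)=1$ if $\deg P\le m$, which covers the quadratic model of [1]. Likewise, $L_2(P)=1$ if $\mathbb E[\nabla^2P(Z)]$ is invertible. Our proof gives no useful bound on $K$ or on the degree in Theorem 4.2, and we do not know whether the number of rounds can grow linearly in $K$.

## 5. An explicit model

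Let $X$ be a standard Brownian motion, and let $\beta_k(t)=\sqrt2(k-\frac12)\pi\sin((k-\frac12)\pi t)$ for $k\le12$. Write $Z=(x,z,z',z'')\in\mathbb R\times\mathbb R^3\times\mathbb R^3\times\mathbb R^5$.

**Model:** $Y=(V-V^*)^2+\varepsilon$, where $V=(x^2-|z|^2)^2$ and $V^*=4|z'|^2|z''|^2$.

At orders $2$ and $3$, the iteration finds $(z',z'')$, then $z$, then $x$. In particular $\Gamma_I$ has rank $8$, while $K=12$.

To check this, note that the link $P$ is even in each coordinate. A new coordinate $Z_j$ is therefore found exactly when the conditional mean of $Z_j^2-1$ is not zero. For $Q=x^2-|z|^2$ we have
$$
\mathbb E[(x^2-1)e^{itQ}]=2it(1+4t^2)^{-3/2},\qquad \mathbb E\cos(tQ)=(1+4t^2)^{-3/2}.
$$
The first expression has real part zero, so $\mathbb E[x^2-1|V]=0$. Thus $x$ stays invisible as long as no coordinate of $z$ has been found.

The second expression shows that $V$ has the law of $4\chi_1^2\chi_3^2$ with independent factors. So $V^*$ has the size-biased law of $V$. If $V'$ is an independent copy of $V$, integration by parts gives
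$$
\mathbb E[(x^2+|z|^2-4)\cos t(V-V^*)]=-4t\,\mathbb E[V\sin t(V-V^*)]=-\frac{4t\,\mathbb E[VV'\sin t(V-V')]}{\mathbb EV}=0 .
$$
Hence $z$ is invisible in the first round. The vectors $z'$ and $z''$ are found, because
$$
\mathbb E[P(|z'|^2-3)]=\mathbb E[P(|z''|^2-5)]=4\,\mathbb E[V^*(V^*-V)]>0.
$$
By Lemma 6.1 and symmetry, the second round finds $z$ and the third finds $x$.

## 6. Proofs

We measure how the Mellin transform of a link reacts to a change in the variance of some of its variables. These reactions multiply over independent factors. We place $W$ inside a factor $F$, build an independent factor $C$ with the inverse reaction, and mix the variables of the two by a random rotation. Lemmas 6.2 to 6.5 produce reactions that are rational in the Mellin variable. Lemmas 6.6 and 6.7 treat the reaction of $F$, which need not be rational. The integer $m$ is fixed throughout.

### 6.1. Preliminary results

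**Lemma 6.1** (after [2])**.** *Let $(x,w)$ be standard normal, with $x\in\mathbb R^n$, and let $P(x,w)$ be a polynomial that depends on $x$. Then $\mathbb E[|x|^2-n\,|\,P,w]$ is not almost surely zero. In particular, (3) holds.*

*Proof.* The event $\{|P(x,w)|>\max_{|x'|^2\le n}|P(x',w)|\}$ belongs to $\sigma(P,w)$ and has positive probability. On it, $|x|^2>n$. Taking $w=Z_{S_i}$ shows that $S_{i+1}\ne S_i$ unless $S_i=\mathbb R^K$. $\Box$

We use the following theorem of Krivine [7]; see also [12, Section 5.4].

> Let $A$ be a commutative real algebra with unit. Let $T\subset A$ contain the nonnegative constants and be closed under sums and products. Suppose that for each $a\in A$ there is a constant $c$ with $c+a\in T$. If $\varphi(a)>0$ for every homomorphism $\varphi:A\to\mathbb R$ that is nonnegative on $T$, then $a\in T$.

A *block* is a standard normal vector $w$, and distinct blocks are independent. An *angular polynomial* is a polynomial in the ratios $w_iw_j/|w|^2$ of finitely many blocks. If $w=(w',w'')$, the beta variable $B=|w'|^2/|w|^2$ and its complement $1-B$ are sums of squares of angular polynomials.

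**Lemma 6.2.** *Let $j,n\ge1$.*

*(a) An everywhere positive angular polynomial is a sum of $2j$-th powers of angular polynomials.*

*(b) The first $n$ moments of a nonconstant angular polynomial can be changed by any sufficiently small amounts, by adding a uniformly small angular polynomial. Some angular polynomial has the first $n$ moments of $N(0,1)$.*

*Proof.* (a) Let $T$ be the set of such sums. The average of $g^{2j}$ under rotations of the blocks is a constant. It lies in the relative interior of the convex hull of the orbit of $g^{2j}$, which is finite-dimensional. Hence $c-g^{2j}\in T$ for some $c$. Every $f$ is a linear combination of the $(f+i)^{2j}$, $0\le i\le2j$, so $c+f\in T$ for some $c$.

A homomorphism sends each matrix $(w_iw_j/|w|^2)$ to a real symmetric idempotent of trace one. It is therefore an evaluation at a point, and Krivine's theorem applies.

(b) Consider the map sending $(c_0,\dots,c_{n-1})$ to the first $n$ moments of $\zeta+\sum c_i\zeta^i$. Its Jacobian at $0$ is $(k\,\mathbb E\zeta^{k-1+i})_{k,i}$, which is invertible when $\zeta$ has infinite support. This proves the first claim.

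For the second, let $\zeta$ be a standardized sum of many independent copies of an angular polynomial. The above maps then converge locally in $C^1$ to the map for a normal variable. Their images eventually contain the normal moment vector. $\Box$

A *system* is an almost surely positive form $p(x,z)$ in two independent standard normal vectors, whose coefficients are angular polynomials in further blocks. We call $x\in\mathbb R^n$ its *marked part*. For $s\ge0$ and small $u$, put
$$
\tau_p(u)=\frac{\mathbb E[p(\sqrt{1+u}\,x,z)^s]}{\mathbb E[p^s]}=1+\sum_{j\ge1}t_j(s)u^j=\exp\sum_{j\ge1}\kappa_j(s)u^j .
$$
All such series are considered modulo $u^{m+1}$. Write $\mathbb E_s[\,\cdot\,]=\mathbb E[\,\cdot\,p^s]/\mathbb E[p^s]$. A change of variables gives $t_j=\mathbb E_s[\psi_j(x)]$, where
$$
(1+u)^{-n/2}\exp\frac{u|x|^2}{2(1+u)}=\sum_{j\ge0}\psi_j(x)u^j.\tag{4}
$$
Here $\psi_j$ has degree $j$ in $|x|^2$, and has Gaussian mean zero for $j\ge1$. For $n=1$, it is the Hermite polynomial $He_{2j}/(2^jj!)$.

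A *weight* is a nonnegative, nonzero angular polynomial $q$, and we write $\langle f\rangle_q=\mathbb E[fq^s]/\mathbb E[q^s]$. An *amplitude* is a function $\theta$ such that $\theta=\sum a_i^2$ and $1-\theta=\sum b_i^2$ for angular polynomials $a_i,b_i$. We use three operations.

* *Product.* Multiplying independent systems, and joining their marked parts, multiplies their series.
* *Power.* Replacing $p$ by $p^k$ replaces $s$ by $ks$.
* *Modulation.* Take $q$ and $\theta$ on new blocks, and new normal vectors $x^{(i)},z^{(i)}$. Form $q\cdot p(\sum a_ix^{(i)}+\sum b_iz^{(i)},z)$, with marked part $(x^{(i)})_i$. After dilation, the first argument has conditional covariance $(1+\theta u)I$. So $t_j$ becomes $\langle\theta^j\rangle_q\,t_j$.

Call $q$ *rational* if $\langle f\rangle_q$ is a rational function of $s$ for every angular polynomial $f$. Let $\mathcal R$ be the set of all the functions so obtained. It is an algebra, since weights on disjoint blocks can be multiplied. It is stable under $s\mapsto ks$, and its elements extend continuously to $[0,\infty]$.

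For a weight depending only on $B$, it suffices by symmetry to test rationality on the powers of $B$. In particular, let $\eta_0$ be a $\mathrm{Beta}(\frac12,\frac12)$ variable. The weight $1-\eta_0$ is rational, with
$$
\langle\eta_0^i\rangle=\frac{\frac12\cdot\frac32\cdots(i-\frac12)}{(s+1)\cdots(s+i)}.\tag{5}
$$
Thus $y=1/(1+s)$ belongs to $\mathcal R$. If $a(y)/b(y)\in\mathcal R$ is in lowest terms, Bézout's identity gives $1/b(y)\in\mathcal R$. Consequently:

* every bounded element of $\mathcal R[s]$ lies in $\mathcal R$;
* every element of $\mathcal R$ vanishing at $s=0$ lies in $\frac s{1+s}\mathcal R$;
* $(1+s)^i\langle\eta_0^i\rangle$ is invertible in $\mathcal R$.

**Lemma 6.3.** *Let $\rho\in\mathcal R$ be positive on $[0,\infty]$, and let $\tau_p=1+cu^j+O(u^{j+1})$. Some product of modulations of $p$ with rational weights has series $1+\rho c\,u^j+O(u^{j+1})$.*

*Proof.* Apply Krivine's theorem to $\mathcal R$, with $T$ consisting of $0$ and the $\langle f\rangle_q$ for $q$ rational and $f>0$. A homomorphism is an evaluation at a real value $y_0$ of $y$. For all $k\geq1$ and $\epsilon>0$, we have $\epsilon+1/(1+ks)\in T$. Nonnegativity on $T$ thus gives $y_0/(k-(k-1)y_0)\ge0$ for all $k$, so $y_0\in[0,1]$.

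Hence $\rho=\langle f\rangle_q$ with $f>0$. Write $f=\sum g_i^{2j}$ by Lemma 6.2(a). For a large integer $n$, each $n^{-1/j}g_i^2$ is an amplitude, by the same lemma. Take $n$ modulations with each of these amplitudes. $\Box$

Call a system *rational* if $t_1,\dots,t_m\in\mathcal R$. Then $\tilde\kappa_j=\frac{1+s}s\kappa_j\in\mathcal R$ for $j\le m$.

**Lemma 6.4.** *For every $j\le m$ and $s_0\in[0,\infty]$, there are rational systems with $\tilde\kappa_j(s_0)>0$ and with $\tilde\kappa_j(s_0)<0$.*

*Proof.* Let $Q_N=(x^2-|z|^2)/2$, with $x\in\mathbb R$ and $z\in\mathbb R^{2N+1}$. Put $R=x^2+|z|^2$ and $B=x^2/R$, so that $Q_N^2=R^2(1-2B)^2/4$.

The density of $t=1-2B$ is proportional to $(1+t)^N(1-t^2)^{-1/2}$. The integrals $\int_{-1}^1|t|^{2s}t^i(1-t^2)^{-1/2}dt$ vanish for odd $i$, and for even $i$ they are beta integrals with rational ratios. So the weight $(1-2B)^2$ is rational. Under $\mathbb E_s$, the variable $R$ is $\chi^2_{2N+2+4s}$ and independent of $B$. Hence the system $Q_N^2$ has $t_j\in\mathcal R[s]$ and $t_j=O(s^j)$.

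*The case $s_0=0$.* Modulating $Q_N^2$ with weight $1-\eta_0$ and amplitude $\eta_0$ gives a rational system, by (5). Its $\tilde\kappa_j(0)$ is a positive multiple of
$$
\mathbb E[\psi_j(x)\log|Q_N|]=-\int_0^\infty\mathbb E[\psi_j(x)\cos(tQ_N)]\,\frac{dt}t .
$$
This identity follows from $\frac12\log(1+Q^2/\epsilon^2)=\int_0^\infty(1-\cos tQ)e^{-\epsilon t}dt/t$ by letting $\epsilon\to0$. By (4), the expectation in the integrand is a positive constant times
$$
\operatorname{Re}\big[(it)^j(1-it)^{-j-1/2}(1+it)^{-N-1/2}\big].
$$
For odd $j$, the choices $N=j+1$ and $N=j-1$ give
$$
-(it)^{j+1}(1+t^2)^{-j-3/2}\quad\text{and}\quad(it)^{j+1}(1+t^2)^{-j-1/2},
$$
which have opposite signs. For even $j$, the choices $N=j$ and $N=j-2$ give
$$
(it)^j(1+t^2)^{-j-1/2}\quad\text{and}\quad(it)^j(1-t^2)(1+t^2)^{-j-1/2}.
$$
By the beta integral, the second integral against $dt/t$ is $-1/(j-1)$ times the first. Both signs therefore occur.

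*The case $s_0=\infty$.* Take $N>m$. For $i\le m$, Laplace's method gives
$$
\int_0^1B^{i-1/2}(1-B)^{N-1/2}|1-2B|^{2s}dB\sim\Gamma(i+\tfrac12)(4s)^{-i-1/2},
$$
because the endpoint $B=1$ contributes $O(s^{-N-1/2})$. So $p_1=Q_N^2$ is rational, and the first $2m$ moments of its marked variable tend to those of $N(0,\frac12)$.

Next let $B'$ be $\mathrm{Beta}(2,1)$, so that $B'^2$ is uniform. Let $h$ be an independent angular polynomial with $|h|<1$. Modulate the system $x^2$ with weight $1-B'^2$ and amplitude $(B'h)^2$. This gives a rational system $p_2$ with one marked variable and
$$
t_i=\frac{s(s-1)\cdots(s-i+1)}{(s+2)\cdots(s+i+1)}\,\mathbb Eh^{2i}\longrightarrow\mathbb Eh^{2i}.
$$

In $p_1p_2$, substitute $(x+z_0)/\sqrt2$ and $(x-z_0)/\sqrt2$ for the two marked variables, and mark only $x$. The functions $\Psi(v)=\mathbb E_se^{vx-v^2/2}=\sum_i2^ii!\,t_i\,v^{2i}/(2i)!$ of the three systems satisfy
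$$
\Psi(v)=\Psi_1(v/\sqrt2)\,\Psi_2(v/\sqrt2),
$$
so the new system is rational. At $s=\infty$ and up to order $2m$, we have $\Psi_1=e^{-v^2/4}$. If $h=\cos(2\phi)/\sqrt2$, with $\phi$ the polar angle of a planar block, then $\Psi_2=e^{v^2/4}$, and all the $\kappa_i(\infty)$ vanish. By Lemma 6.2(b), we can move $\mathbb Eh^{2j}$ in either direction while keeping the lower moments fixed. This gives both signs of $\kappa_j(\infty)$.

*The case $0<s_0<\infty$.* Take a large power of the systems just constructed. $\Box$

**Lemma 6.5.** *For every $j\le m$ and $\rho\in\mathcal R$, some rational system has series $1+\frac s{1+s}\rho\,u^j+O(u^{j+1})$.*

*Proof.* Let $\mathcal K_j$ be the set of $\rho$ for which this holds. It is stable under sums and, by Lemma 6.3, under multiplication by positive elements of $\mathcal R$. We argue by induction on $j$.

We first show that, for any rational system $p$, the function $\tilde\kappa_j$ is a uniform limit of elements of $\mathcal K_j$. This is clear for $j=1$. For $j>1$, the induction hypothesis, applied to successive coefficients, gives a rational system $p'$ with $\tau_p\tau_{p'}=1+O(u^j)$.

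Put $\epsilon=n^{-1/(j-1/2)}$, so that $n\epsilon^{j-1}\to\infty$ and $n\epsilon^j\to0$. For large $n$, the inverse function theorem gives numbers $a_k$ close to $k$ such that
$$
\sum_{k=1}^{j-1}a_k^i=\sum_{k=1}^{j-1}k^i+\frac1{n\epsilon^i},\qquad1\le i<j.
$$
Multiply $p$ by $n$ modulations of $p$ with each constant amplitude $\epsilon k$, and by $n$ modulations of $p'$ with each constant amplitude $\epsilon a_k$. A constant amplitude $\theta$ multiplies $\kappa_i$ by $\theta^i$. So the coefficients of order below $j$ cancel, while $\tilde\kappa_j$ changes by $O(n\epsilon^j)$, as required.

By Lemma 6.4 and compactness, there are now $\rho_1,\dots,\rho_n\in\mathcal K_j$ with $\max_i\rho_i>0$ on $[0,\infty]$. In $\sum\rho_i\max(\rho_i,0)$, approximate the second factors by positive polynomials in $y$. This gives a positive $e_+\in\mathcal K_j$. In the same way, $-e_-\in\mathcal K_j$ for some positive $e_-$.

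Thus $\pm e\in\mathcal K_j$ for $e=e_+e_-$. Every element of $\mathcal R$ is a difference of positive ones, so $e\mathcal R\subset\mathcal K_j$. Taking powers of systems also gives $e(ks)\mathcal R\subset\mathcal K_j$, since $(1+ks)/(1+s)\in\mathcal R$.

The function $e$ vanishes neither at $0$ nor at $\infty$. For large $k$, the functions $e(s)$ and $e(ks)$ therefore have no common complex zero. Bézout's identity, applied to their numerators in $y$, gives $\mathcal K_j=\mathcal R$. $\Box$

We now fix a nonnegative form $W$ of degree $d>0$ on $\mathbb R^n$. Choose $\gamma>0$ with $\gamma W^2<1$ on the unit sphere. For an integer $l\ge1$, to be chosen later, consider the system
$$
F(x,z)=\big[z^{6d}\big(\gamma W(x)^2+z^{2d}\big)\big]^l,\qquad z\in\mathbb R .
$$
The variables $R=|x|^2+z^2$, $\eta=|x|^2/R$ and $U=\gamma W(x)^2/|x|^{2d}$ are independent. Put
$$
\Delta=U\eta^d+(1-\eta)^d,\qquad q=(1-\eta)^{3d}\Delta,\qquad\nu=\frac{U\eta^{d-1}}{2\Delta}.
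$$
Then $F=R^{4dl}q^l$, and
$$
\tau_F(u)=\Big\langle\big[1+2\eta\nu\big((1+u)^d-1\big)\big]^{ls}\Big\rangle_{q^l}.\tag{6}
$$

Let $(U_k,\eta_k)$, $k\ge1$, be independent copies of $(U,\eta)$, realized as angular polynomials on new blocks, with corresponding $\Delta_k,q_k,\nu_k$. From now on, $\langle\cdot\rangle$ refers to the weight $(1-\eta_0)\prod_kq_k^l$, the product being over the finitely many copies in use.

We shall need amplitudes that depend on the $\nu_k$, although these have denominators. We have
$$
2\Delta(1-\nu)=2(1-U)(1-\eta)^d+U\big[2\eta^d+2(1-\eta)^d-\eta^{d-1}\big].
$$
The bracket is positive on $[0,1]$, as one sees by separating $\eta\ge\frac12$ from $\eta<\frac12$. Also, $U$ is a square and $1-U>0$. By Lemma 6.2(a), both $\Delta^2\nu$ and $\Delta^2(1-\nu)$ are sums of squares of angular polynomials. Hence
$$
\nu_k=|\xi_k'|^2,\qquad1-\nu_k=|\xi_k''|^2,
$$
where $\xi_k=(\xi'_k,\xi''_k)$ is a unit vector and the entries of $\Delta_k\xi_k$ are angular polynomials.

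Say that a function has *order $r$* if it is a polynomial in the $\xi_k$, of degree at most $r$ in each, with angular coefficients. We record two facts.

**(F1)** If $f$ has order $r$, then $c\pm f$ are sums of squares of functions of order $r$ for all large $c$. Indeed, $f$ is a linear combination of entries $g$ of tensor products of the unit vectors $\xi_k$ and $(w_iw_j/|w|^2)_{i,j}$. For such an entry, $1-g^2$ is the sum of the squares of the other entries, and $2(1\pm g)=(1\pm g)^2+1-g^2$.

**(F2)** If $l\ge er$, a system of degree $e$ can be modulated with the above weight and with $a_i,b_i$ of order $r$. The factors $q_k^l$ clear all the denominators, so the result is again a system.

Let $I_r^i$ be the space of polynomials in $(\eta_k,\nu_k)_{k\ge1}$ whose monomials have total degree at least $i$ in the $\eta_k$, and degree at most $r$ in each $\nu_k$.

**Lemma 6.6.** *Let $i\le m$ and $g\in I^i_r$. Let $\Lambda=\prod_k(2-\nu_k)^{2m}$, where the finite product includes every copy occurring in $g$. Then $(1+s)^i\langle\Lambda g\rangle=\langle g'\rangle$ for some $g'\in I^0_{r+2m}$.*

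*Proof.* By linearity and independence, it suffices to treat one copy. Let $D=\eta(1-\eta)\partial_\eta$, with $U$ held fixed. Direct computation gives
$$
D\log q=-2d\,\eta(2-\nu),\qquad D\nu=\nu\big[(d-1)(1-\eta)-d\eta(2\nu-1)\big].
$$
The density of $\eta$ is proportional to $\eta^{n/2-1}(1-\eta)^{-1/2}$. For a polynomial $f(\eta,\nu)$, integration by parts leaves no boundary term and gives
$$
2dl\,s\,\langle\eta(2-\nu)f\rangle=\big\langle Df+\tfrac12\big(n-(n+1)\eta\big)f\big\rangle .
$$
If $\eta(2-\nu)f$ is divisible by $\eta^i(2-\nu)^{2i}$, the integrand on the right is divisible by $\eta^{i-1}(2-\nu)^{2i-2}$. Its degree in $\nu$ is at most that of $\eta(2-\nu)f$. Iterating absorbs any power $s^{i'}$ with $i'\le i$. $\Box$

**Lemma 6.7.** *If $l$ is large enough, there is a system $C$ such that $\tau_F\tau_C=1$ modulo $u^{m+1}$, for all $s\ge0$.*

*Proof.* Let $\mathcal M_j(r)$ be the $\mathcal R$-module generated by the functions
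$$
s(1+s)^{i-1}\langle g\rangle,\qquad0\le i\le j,\quad g\in I_r^i .
$$
Using disjoint copies, we see that $\mathcal M_i(r)\mathcal M_j(r)\subset\mathcal M_{i+j}(r)$. Hence the sets
$$
G_0(r)=\Big\{1+\sum t_ju^j:t_j\in\mathcal M_0(r)\Big\}\subset G(r)=\Big\{1+\sum t_ju^j:t_j\in\mathcal M_j(r)\Big\}
$$
are multiplicative groups. The operation of Lemma 6.3 preserves each of them, and $\tau_F\in G(m)$ by (6).

We show that every element of $G(r)$ is the series of a system, provided that $l$ exceeds a bound depending only on $m$ and $r$. The number of factors used may depend on $l$. This is harmless, because each factor has its own copies and (F2) is applied to each factor separately.

*Step 1: the group $G_0(r)$.* By Lemma 6.5, fix rational systems $p_j^\pm$ with series $1\pm\frac s{1+s}u^j+O(u^{j+1})$. Their degrees depend only on $m$.

Any $g\in I_r^0$ is a linear combination of the $(c+i+g)^j$, $0\le i\le j$, with $c$ as large as we like. So $g$ is a finite sum of terms $\pm\theta^j$, in which each $\theta$ is a small positive multiple of some $c+i+g$. By (F1) and (F2), we can modulate $p_j^\pm$ with these $\theta$ once $l\ge2r\deg p_j^\pm$. Together with Lemma 6.3, this gives, for every $t\in\mathcal M_0(r)$, a system with series
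$$
1+tu^j+O(u^{j+1})\in G_0(mr).
$$
Given an element of $G_0(r)$, match its first coefficient, divide by the series obtained, and continue. After $m$ stages the quotient is $1$. All the stages take place in $G_0(m^mr)$, so the condition on $l$ involves only $m$ and $r$.

*Step 2: the group $G(r)$.* Fix $j\le m$, and put $r'=m(r+2m)$. Let $\mathcal K$ be the set of $t$ such that some system has series $1+tu^j+O(u^{j+1})\in G(r')$. By successive division as in Step 1, it suffices to show that $\mathcal M_j(r)\subset\mathcal K$.

By (5), the module $\mathcal M_j(r)$ is generated by the functions $s(1+s)^{j-1}\langle\eta_0^{j-i}g\rangle$, with $g$ a monomial of $I_r^i$. By polarization, $\eta_0^{j-i}g$ is a linear combination of powers $f^j$, where
$$
f=\sum_{k\ge0}\eta_kf_k,\qquad f_k\in I_r^0 .
$$
Fix such an $f$, and define $\Lambda$ as in Lemma 6.6 over the copies that occur in it. Since $2-\nu_k=1+|\xi''_k|^2$, we can write $\Lambda=1+\sum g_i^2$ with $g_i$ of order $2m$.

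Let $\zeta_0,\zeta_1,\dots$ be independent angular polynomials on new blocks, each with the first $m$ moments of $N(0,1)$. Put
$$
\Xi=\zeta_0+\sum g_i\zeta_i,\qquad\theta=c'\sum_{k\ge0}\eta_k\,(c\Lambda+f_k\Xi),
$$
where $k$ runs over $0$ and those copies. By (F1), for large $c$ and then small $c'>0$, both $\theta$ and $1-\theta$ are sums of squares of functions of order $2r+4m$. For $1\le e\le j$, modulate the system $x^{2e}$, whose series is $(1+u)^{es}$, with the amplitude $\theta$. We obtain the series
$$
\tau=\sum_i\binom{es}{i}\langle\theta^i\rangle u^i .
$$

Given the copies and $\eta_0$, the variable $\Xi$ has the first $m$ moments of $N(0,\Lambda)$. The conditional mean of $\theta^i$ is therefore
$$
c'^{\,i}\sum_{0\le2h\le i}\binom i{2h}(2h-1)!!\,\Big(c\Lambda\sum_k\eta_k\Big)^{i-2h}\Lambda^hf^{2h}.
$$
For $i\ge1$, this is divisible by $\Lambda$, and its monomials have degree at least $i$ in $(\eta_k)_{k\ge0}$. Lemma 6.6 and (5) give $\tau\in G_0(r')$. By Step 1, $1/\tau$ is the series of a system.

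Now change the $j$-th moment of $\zeta_0$ by a small $\epsilon$ of either sign, keeping its lower moments fixed. The constants $c,c'$ can be chosen to work for all three versions of $\zeta_0$. The new series $\tau'$ lies in $G(r')$, and
$$
\tau'/\tau=1+\epsilon\,c'^{\,j}\binom{es}j\langle f^j\rangle\,u^j+O(u^{j+1}).
$$
By Lemma 6.3, $\mathcal K$ contains $\binom{es}j\langle f^j\rangle\mathcal R$.

The coefficients of $s,\dots,s^j$ in $\binom sj$ are all nonzero. So the polynomials $\binom{es}j$, $1\le e\le j$, span the same space as $s,\dots,s^j$, and this space contains $s(1+s)^{j-1}$. Hence $\mathcal M_j(r)\subset\mathcal K$.

Finally, choose $l$ large enough for $r=m$, and apply the result to $1/\tau_F$. $\Box$

In Step 2, squares are added in order to reach a multiple of $2-\nu$, which is a factor of the derivative $D\log q$. This resembles the use of sums of squares modulo a gradient ideal in [13].

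**Lemma 6.8.** *Let $N\ge2$. There is a random $O\in SO(N)$ such that, for every polynomial $g$ of degree at most $m$, both $\mathbb Eg(Oz)$ and $\mathbb Eg(O^Tz)$ equal the average of $g$ on the sphere of radius $|z|$. It can be taken as a finite product of fixed rotations and of plane rotations through independent uniform angles.*

*Proof.* The case $N=2$ is clear. By induction, we can realize on these polynomials the average $A$ over the rotations fixing a unit vector $e$.

On harmonics of degree $k\ge1$, we have $Ag=g(e)\Phi_k$, where $\Phi_k$ is the zonal harmonic with $\Phi_k(e)=1$. Choose a rotation $O_k$ with $\Phi_k(O_ke)=0$, and put $T_kg=g\circ O_k$. Then $AT_kA$ annihilates the harmonics of degree $k$. It maps every other harmonic space into itself, and commutes with multiplication by $|z|^2$.

The product of these operators for $1\le k\le m$ is the spherical average. That operator is self-adjoint, which gives the claim for $O^T$. $\Box$

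### 6.2. Proof of the theorems

We use the following fact. Let $P$ be almost surely positive, let $P$ and $H$ be polynomials in $Z$, and suppose that $\mathbb E[HP^s\,|\,Z_S]=0$ for all $s\ge0$. Then $\mathbb E[H\,|\,P,Z_S]=0$. This follows by analytic continuation to imaginary $s$ and uniqueness of the Fourier transform.

#### 6.2.1. Proof of Theorem 4.1

*Construction.* Write the variables of $W$ as $(a,b)$, where $b$ gives orthonormal coordinates on the space $S_1^{(m)}$ of $W$, and $a$ on its orthogonal complement. By Lemma 6.1, $b$ is not empty.

Take $F$ and $C$ from Lemma 6.7. The marked part $x_C$ of $C$ is not empty, because $\tau_F\ne1$. Put $x=(b,x_C)$. Multiply $FC$ by a large even power of the norm of each block. These norms are independent of everything else, so the series does not change. We obtain a nonnegative form $P_0(a,x,w)$, where $w$ collects all the remaining normal variables. Adding a block if necessary, we may assume $\dim w\ge2$.

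Let $O_1,O_2$ be independent rotations from Lemma 6.8, acting on the spaces of $x$ and $w$. Realize their angles as $2m\phi_i$, where the $\phi_i$ are the polar angles of new planar blocks $v_i$. For a large integer $e$,
$$
P(a,\tilde x,\tilde w,v)=P_0(a,O_1\tilde x,O_2\tilde w)\prod_i|v_i|^{2e}
$$
is a nonnegative form. Put $x=O_1\tilde x$ and $w=O_2\tilde w$. The vector $(a,x,w,v)$ is again standard normal. We determine the iteration of order $k$ for $P$, where $2\le k\le m$.

*The directions of $a$.* For fixed $(x_C,w,v)$, the link $P$ is a function of $W(a,b)$. Also, a polynomial of degree less than $m$ in $(a,\tilde x,\tilde w,v)$ becomes a polynomial of degree less than $m$ in $(a,b)$. By the definition of $a$,
$$
\text{all directions of }a\text{ belong to }\mathcal N_m(\sigma(P,\tilde w,v)).\tag{7}
$$
In the same way, they are invisible up to order $m$ for the link $P_0$.

*The first round finds exactly $(\tilde w,v)$.* Consider a Hermite product
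$$
H=H_1(a)H_2(\tilde x)H_3(\tilde w)H_4(v)
$$
of degree at most $m$, with $H_2$ not constant. We show that $\mathbb E[HP^s]=0$. By (7), we may assume $H_1=1$.

The link is invariant under rotation of any $v_i$ through $\pi/m$. Averaging over these rotations turns $H_4$ into a function of the norms $|v_i|$, which then factor out. Next, average over $O_1$ and $O_2$. This turns $H_2$ into a radial polynomial in $x$ of mean zero, and $H_3$ into a radial polynomial in $w$. It remains to prove that
$$
\mathbb E[\psi_i(x)\psi_j(w)P_0^s]=0\qquad\text{for }i\ge1,\ i+j\le m/2.\tag{8}
$$

By (4), the left side is the coefficient of $u_2^iu_3^j$ in
$$
\Phi(u_1,u_2,u_3)=\mathbb E\big[P_0(\sqrt{1+u_1}\,a,\sqrt{1+u_2}\,x,\sqrt{1+u_3}\,w)^s\big].
$$
Since $a$ is invisible for $P_0$, no term of total degree at most $m/2$ involves $u_1$. We may therefore set $u_1=u_2$. Put $u'=(u_2-u_3)/(1+u_3)$ and $2d_0=\deg P_0$. Homogeneity and Lemma 6.7 give
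$$
\Phi(u_2,u_2,u_3)=(1+u_3)^{d_0s}\,\Phi(u',u',0)=(1+u_3)^{d_0s}\,\Phi(0,0,0)+O(u'^{\,m+1}).
$$
This proves (8). So all the directions of $(a,\tilde x)$ are invisible in the first round.

Conversely, consider the matrix $\mathbb E[P\,(ZZ^T-I)]$. By the same averagings, its block on $(\tilde w,v)$ is diagonal, and it is scalar on $\tilde w$ and on each $v_i$. The corresponding traces are $2d_0\,\mathbb EP$ and $2e\,\mathbb EP$, both positive. By (2), $S_1^{(k)}$ is exactly the space of $(\tilde w,v)$.

*The second round adds exactly $\tilde x$.* Here the $\sigma$-field is
$$
\mathcal F=\sigma(P,\tilde w,v)=\sigma(P_0,w,v).
$$
By (7), the directions of $a$ stay invisible. Lemma 6.1 then shows that the matrix $A=\mathbb E[xx^T-I\,|\,P_0,w]$ is not almost surely zero. Moreover,
$$
\mathbb E[\tilde x\tilde x^T-I\,|\,\mathcal F]=O_1^TAO_1,
$$
and $A$ is independent of $O_1$. If a direction $h$ of $\tilde x$ lies in $\mathcal N_2(\mathcal F)$, Lemma 6.8 gives
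$$
0=\mathbb E|AO_1h|^2=|h|^2\,\mathbb E[\operatorname{tr}A^2]/\dim x,
$$
so $h=0$. Thus the orthogonal complement of $S_2^{(k)}$ is the space of $a$.

*The later rounds.* Let $S$ be a subspace of the space of $a$. Given $(x_C,w,v)$, the link $P$ is almost surely a strictly increasing function of $W\ge0$. Hence, up to null sets,
$$
\sigma(P,a_S,\tilde x,\tilde w,v)=\sigma(W,a_S,b)\vee\sigma(x_C,w,v).
$$
The last $\sigma$-field is independent of $(a,b)$. A direction of $a$ therefore belongs to $\mathcal N_k$ of the left side exactly when it belongs to $\mathcal N_k(\sigma(W,a_S,b))$.

By induction, for $i\ge1$, the complement of $S_{i+1}^{(m)}$ for $P$ equals the complement of $S_i^{(m)}$ for $W$. The same holds at order $2$ if the two iterations agree for $W$. Thus $L_m(P)=L_m(W)+1$, and agreement of the two iterations passes to $P$.

Finally, a direction $h$ with $\partial_hP\equiv0$ would stay invisible in every round. So $P$ satisfies $(\mathscr A_3)$. $\Box$

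#### 6.2.2. Proof of Theorem 4.2

Start from $W(z)=z^2$ on $\mathbb R$, and apply Theorem 4.1 $L-1$ times. We obtain a nonnegative form $P_1$ whose iterations of orders $2$ and $m$ have the same subspaces $S_i$ and end after $L$ rounds. The intermediate orders agree by monotonicity.

Let $P=\prod_{j=1}^nP_1(Z^{(j)})$, with independent groups of indices $Z^{(j)}$. We claim that its subspaces are the direct sums $S_i^{\oplus n}$. Suppose this holds at round $i$.

The link is even in each group, so the next invisible space is the direct sum of its intersections with the $n$ groups. A direction that is invisible for its own factor is invisible for $P$, by conditioning on the other groups. Conversely, for a polynomial $H$ in $Z^{(j)}$, the quantity $\mathbb E[HP^s\,|\,Z_{S_i^{\oplus n}}]$ equals the corresponding quantity for the $j$-th factor times a positive term. This proves the claim, and hence assertion 1.

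By $(\mathscr A_3)$, $P_1$ is not a function of $Z_{S_{L-1}}$. Therefore
$$
\lambda=\mathbb E\big[\mathbb E[P_1|Z_{S_{L-1}}]^2\big]\big/\,\mathbb E[P_1^2]<1 .
$$
For $P$, the corresponding ratio is $\lambda^n$. Subtracting $(\mathbb EP)^2$ from its numerator and denominator can only decrease it, and gives the ratio of variances in assertion 2. Choosing $n$ with $\lambda^n\le\delta$ completes the proof. $\Box$

## References

[1] M. M. R. Affossogbe, G. M. Nkiet, C. Ogouyandjou, Smoothed functional average variance estimation for dimension reduction, arXiv:1811.08958 (2018).

[2] S. Chen, R. Meka, Learning polynomials of few relevant dimensions, arXiv:2004.13748 (2020).

[3] R. D. Cook, S. Weisberg, Discussion of "Sliced inverse regression for dimension reduction", *J. Amer. Statist. Assoc.* 86 (1991), 328–332.

[4] A. Damian, J. D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500 (2025).

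[5] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, arXiv:2403.05529 (2024).

[6] L. Ferré, A.-F. Yao, Functional sliced inverse regression analysis, *Statistics* 37 (2003), 475–488.

[7] J.-L. Krivine, Anneaux préordonnés, *J. Analyse Math.* 12 (1964), 307–326.

[8] H. Latourelle-Vigeant, T. Misiakiewicz, Statistical-computational trade-offs in learning multi-index models via harmonic analysis, arXiv:2602.09959 (2026).

[9] B. Li, S. Wang, On directional regression for dimension reduction, *J. Amer. Statist. Assoc.* 102 (2007), 997–1008.

[10] K.-C. Li, Sliced inverse regression for dimension reduction, *J. Amer. Statist. Assoc.* 86 (1991), 316–327.

[11] H. Lian, G. Li, Series expansion for functional sufficient dimension reduction, *J. Multivariate Anal.* 124 (2014), 150–165.

[12] M. Marshall, *Positive Polynomials and Sums of Squares*, American Mathematical Society, 2008.

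[13] J. Nie, J. Demmel, B. Sturmfels, Minimizing polynomials via sum of squares over the gradient ideal, *Math. Program.* 106 (2006), 587–606.

[14] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala, Fundamental computational limits of weak learnability in high-dimensional multi-index models, arXiv:2405.15480 (2024).

[15] X. Yin, R. D. Cook, Estimating central subspaces via inverse third moments, *Biometrika* 90 (2003), 113–125.
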